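# How Deep Must a ReLU Network Be for One-Dimensional Noise to Be Free?

Claude

*Autonomous unpublished manuscript*

**Abstract.** ReLU networks can turn one uniform random variable into an approximation of any distribution on $[0,1]^d$. We determine the depth at which using so little noise stops costing extra weights. For $\alpha$-Hölder densities (bounded away from zero if $\alpha>1$), the number of nonzero weights needed to reach Wasserstein error $\varepsilon$ at depth $L$ is, up to logarithmic factors, $\varepsilon^{-\gamma}$ with
$$\gamma=\max\Big\{\frac{d}{\alpha+1},\ \frac{d-1}{\lfloor L/2\rfloor}\Big\}.$$
No noise dimension improves on the first term, so one-dimensional noise attains the best exponent exactly when $L\ge 2\lceil(\alpha+1)(d-1)/d\rceil$. For Lipschitz densities and $d\ge3$, this means three hidden layers. In the plane one hidden layer is enough: a halftoning construction gives error $O(\sqrt{\log M}/M)$ with $M$ weights, against a lower bound of order $1/M$.

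## 1 Introduction

Generative networks (Goodfellow et al., 2014; Kingma & Welling, 2014) represent a distribution as the image of simple noise, which often has far fewer coordinates than the data. A ReLU network with scalar input traces a polygonal curve. It therefore has two jobs: to encode the target, and to fold the curve until it nearly fills space.

Bailey & Telgarsky (2018) studied the second job for uniform targets, using sawtooth functions for upper bounds and counting affine pieces for lower bounds. Perekrestenko, Müller & Bölcskei (2020) generalized the sawtooth construction to histograms and thereby to Lipschitz densities. They concluded that scalar noise costs nothing in accuracy provided the depth tends to infinity. Their bound in the plane uses $O(\varepsilon^{-2})$ weights. With the sharper histogram estimate (1) below, their networks use $O(\varepsilon^{-1})$ weights at depth of order $\log(1/\varepsilon)$.

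Later work treats arbitrary bounded targets, with about $\varepsilon^{-d}$ weights (Perekrestenko et al., 2021; Yang et al., 2022), and rectifiable measures (Riegler et al., 2024). Mukherjee et al. (2021) reduce the number of neurons needed for histograms and give a fixed-depth lower bound, which in most regimes does not match. Kwon & Chae (2024) obtain nearly optimal statistical rates with one hidden layer and a scalar latent variable, but add $d$-dimensional Gaussian noise to the output.

The infinite-depth limit of Perekrestenko et al. (2020) removes the space-filling error altogether. It is enough, however, to reduce this error to the level that the weight budget imposes anyway. We ask for the smallest depth at which this is possible, and we answer by finding the optimal exponent at every depth. For Lipschitz densities in the plane, the setting of that paper, a single hidden layer suffices.

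The smallest depth is not reached by filling the tiles of a histogram one at a time. In the plane that takes about $\varepsilon^{-1/2}$ line segments in each of $\varepsilon^{-1}$ tiles. We instead slice the density into nonnegative layers, so that most of its mass is carried by long segments shared among many tiles.

All results concern expressivity. We do not study training, and we do not restrict the magnitudes of the weights.

### 1.1 Notation and Definitions

We write $U_r$ for the uniform distribution on $[0,1]^r$, $U=U_1$, and $\Phi\#\mu$ for the push-forward of $\mu$. A density is identified with its distribution. A dyadic cube of *level* $j$ has side $2^{-j}$, and its *corner* is its coordinatewise smallest point. Throughout, $d\ge2$ and $\varepsilon$ is sufficiently small. Constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $d$ and the parameters $r,L,\alpha,B$ below.

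**Definition 1.1.** A ReLU network of depth $L\ge2$ is a map $\Phi=W_L\circ\rho\circ\cdots\circ\rho\circ W_1$, where the $W_\ell$ are affine and $\rho(x)=\max(x,0)$ acts componentwise. It has $L-1$ hidden layers. Its *connectivity* is the number of nonzero entries in its matrices and bias vectors. The set of networks from $\mathbb R^r$ to $\mathbb R^d$ is $\mathcal N_{r,d}$.

**Definition 1.2.** For finite measures of equal mass, $W(\mu,\nu)$ is the infimum of $\int|x-y|\,d\pi$ over all couplings $\pi$ of $\mu$ and $\nu$.

We use the triangle inequality and the bounds $W(\sum\mu_i,\sum\nu_i)\le\sum W(\mu_i,\nu_i)$ and $\int\varphi\,d(\mu-\nu)\le\operatorname{Lip}(\varphi)W(\mu,\nu)$. If two densities give equal mass to each cube of a grid of side $h$, then moving the excess mass within each cube shows that
$$W(p,\tilde p)\le\tfrac12\sqrt d\,h\,\|p-\tilde p\|_{L_1}.\tag{1}$$

**Definition 1.3.** Fix $\alpha>0$ and $B\ge2$, and put $m=\lceil\alpha\rceil-1$. The class $\mathcal P_\alpha$ consists of the probability densities $p$ on $[0,1]^d$ whose derivatives of orders $0,\dots,m$ are bounded by $B$, and whose derivatives of order $m$ are $(\alpha-m)$-Hölder with constant $B$. If $\alpha>1$, we also require $p\ge1/B$.

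We denote by $M_{r,L}(\varepsilon)$ the least $M$ such that every $p\in\mathcal P_\alpha$ admits a $\Phi\in\mathcal N_{r,d}$ of depth at most $L$ and connectivity at most $M$ with $W(\Phi\#U_r,p)\le\varepsilon$.

## 2 Optimal approximation at fixed depth

Each of the network's two jobs gives a lower bound. Both are proved in Section 7.1.

**Theorem 2.1.** *Let $r\ge1$ and $L\ge2$.*

*(i) For some $c>0$ independent of $L$ and $\varepsilon$,*
$$M_{r,L}(\varepsilon)\ge \frac{c\,\varepsilon^{-d/(\alpha+1)}}{L\log(L/\varepsilon)}.$$

*(ii) If $r<d$, then $M_{r,L}(\varepsilon)\gtrsim\varepsilon^{-(d-r)/(r\lfloor L/2\rfloor)}$.*

By (i), the exponent $d/(\alpha+1)$ cannot be improved by any noise dimension, even with depth polylogarithmic in $1/\varepsilon$. We call one-dimensional noise *free at depth $L$* if $M_{1,L}$ has this exponent. Our main result says that the two obstructions are the only ones.

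**Theorem 2.2.** *For all $d\ge2$, $\alpha>0$ and $L\ge2$,*
$$\lim_{\varepsilon\to0}\frac{\log M_{1,L}(\varepsilon)}{\log(1/\varepsilon)}=\max\Big\{\frac d{\alpha+1},\ \frac{d-1}{\lfloor L/2\rfloor}\Big\}.$$
*Hence one-dimensional noise is free at depth $L$ if and only if*
$$L\ge2\Big\lceil\frac{(\alpha+1)(d-1)}{d}\Big\rceil .$$

*Proof.* Combine Theorem 2.1 with Theorem 5.2 below, both for $r=1$. The first term is the maximum exactly when $\lfloor L/2\rfloor\ge(\alpha+1)(d-1)/d$. ∎

For Lipschitz densities we obtain sharper bounds, covering all depths and noise dimensions.

**Corollary 2.3.** *For $\alpha=1$, the following bounds on $M_{r,L}(\varepsilon)$ hold up to constants.*

| Case | Lower bound | Upper bound |
|---|---|---|
| $r=1$, $L\in\{2,3\}$, $d=2$ | $\varepsilon^{-1}$ | $\varepsilon^{-1}\sqrt{\log(1/\varepsilon)}$ |
| $r=1$, $L\in\{2,3\}$, $d\ge3$ | $\varepsilon^{-(d-1)}$ | $\varepsilon^{-(d-1)}$ |
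| $r\ge2$ or $L\ge4$ | $\varepsilon^{-d/2}/\log(1/\varepsilon)$ | $\varepsilon^{-d/2}$ |

*Proof.* The lower bounds follow from Theorem 2.1. The upper bounds follow from Theorem 4.2, Theorem 5.2 with $r=1$, and Theorem 5.3. ∎

Thus scalar noise does have a polynomial cost for Lipschitz densities, but only when $d\ge3$ and there are at most two hidden layers. A third hidden layer removes the cost, and so does a second noise variable.

## 3 ReLU networks and mixtures

This section describes distributions that networks of a given depth generate cheaply. We first remove discontinuities with steep ramps, a device also used by Bailey & Telgarsky (2018) and Yang et al. (2022).

**Lemma 3.1.** *Let $g:\mathbb R\to[0,1]^D$ vanish outside $(0,1)$ and be affine on each of $N$ intervals partitioning $(0,1)$. For every $\eta>0$, there is a function*
$$g^\eta(u)=\sum_{a=1}^{2N+2}c_a\rho(u-b_a),\qquad c_a\in\mathbb R^D,$$
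*that takes values in $[0,1]^D$, vanishes outside $(0,1)$, and equals $g$ outside a set of measure at most $\eta$.*

*Proof.* Shrink each interval slightly. Interpolate linearly across the gaps, and to the value zero at $0$ and $1$. Take the $b_a$ to be the breakpoints and the $c_a$ the changes of slope. ∎

A *mixture of $N$ segments* is a convex combination of uniform distributions on $N$ line segments in $[0,1]^d$. It has the form $g\#U$ with $g$ as in the lemma. It is therefore approximated arbitrarily well by networks of depth $2$ and connectivity $O(N)$.

Deeper networks can also form sums of independent variables. For $r\le d$, an *$(r,k)$-mixture* is a finite mixture of laws of random vectors
$$X_t=\sum_{i=1}^r\Big(\sum_{l=1}^kY_{t,i,l}+h_tV_ie_i\Big).\tag{2}$$
Here the $e_i$ are the coordinate vectors, $h_t\in[0,1]$, $V_i\sim U$, each $Y_{t,i,l}$ takes finitely many values in $[0,1]^d$, and all variables are independent. The *size* of the mixture is the sum over $t,i,l$ of the number of values of $Y_{t,i,l}$.

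**Lemma 3.2.** *An $(r,k)$-mixture of size $N$ is approximated arbitrarily well in $W$ by distributions $\Phi\#U_r$, where $\Phi$ has connectivity $O(N)$ and depth $\max(2k,3)$. If $k=1$, depth $2$ suffices when $r=1$ or when the mixture has one component.*

*Proof.* Given a finitely supported law, partition $(0,1)$ into intervals whose lengths are the probabilities of its atoms. Its *sampler* is the pair of functions $(y,R)$ such that, on each interval, $y$ equals the corresponding atom and $R$ increases affinely from $0$ to $1$. Both vanish outside $(0,1)$. For uniform input, $y$ has the given law, and the residual $R$ is uniform and independent of $y$.

Partition $(0,1)$ into intervals $I_t$ whose lengths are the mixture weights. Let $u_{t,1}$ be the affine function of $x_1$ that maps $I_t$ onto $(0,1)$, and put $u_{t,i}=x_i$ for $i\ge2$. For each $(t,i)$, form a chain from the samplers of $Y_{t,i,1},\dots,Y_{t,i,k}$. The first receives $u_{t,i}$, and each later one receives the preceding residual. The chain outputs the sum of its atoms plus $h_te_i$ times the last residual. Conditionally on $x_1\in I_t$, the sum of the $r$ chains with index $t$ has law (2).

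Multiply the outputs of each first sampler by $\chi_t=\mathbf 1_{(0,1)}(u_{t,1})$. Since samplers vanish at $0$, all chains with $x_1\notin I_t$ then output zero. The sum of all chains thus has the required law.

Now apply Lemma 3.1 to the samplers and to $\mathbf 1_{(0,1)}$. Hidden layer $2l-1$ holds the ReLUs of the $l$th samplers, and layer $1$ also holds those of the $\chi_t$. The even layers hold the residuals. Running sums are nonnegative and are carried through the layers by $d$ neurons per chain. The multiplication is done in layer $2$, using $v\chi=\rho(v+\chi-1)$ for $v\in[0,1]$ and $\chi\in\{0,1\}$. This gives depth $\max(2k,3)$. If $r=1$ or there is one component, the multiplication is unnecessary, so for $k=1$ layer $2$ can be dropped.

Each ReLU from Lemma 3.1 accounts for $O(1)$ weights, and there are $O(1)$ further weights per component. The output is bounded independently of $\eta$. Inactive chains still output zero, and the ideal inputs to active samplers are uniform. The output therefore differs from the ideal one with probability at most $(rk+1)\eta$. Let $\eta\to0$. ∎

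## 4 Generating two-dimensional distributions with one hidden layer

We draw the density with horizontal lines of equal weight. Each line has a threshold and is drawn where the density reaches it, as in ordered dithering (Bayer, 1973). A Lipschitz density crosses the thresholds only a bounded number of times per line on average, so few segments are needed.

The thresholds must be ordered so that the lines drawn are evenly spread at every gray level. We use the van der Corput order with the scrambling of Owen (1995), and include the short variance computation.

**Lemma 4.1.** *Let $n=2^s$. There is a random permutation $\pi$ of $\{1,\dots,n\}$ such that, for all $K\in\{0,\dots,n\}$ and $y\in[0,1]$,*
$$D_K(y)=\#\{i\le K:(\pi(i)-\tfrac12)/n\le y\}-Ky$$
*satisfies $\mathbb E|D_K(y)|\le(\sqrt s+1)/2$.*

*Proof.* Send tokens $1,\dots,n$ down the tree of dyadic subintervals of $[0,1]$. Each interval $I$ of level less than $s$ passes its tokens alternately to its two halves. An independent uniform sign $\xi_I$ decides whether it starts with the left half ($+1$) or the right half ($-1$). Every interval of level $s$ receives exactly one token, which defines $\pi$.

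Let $K_I$ be the number of the first $K$ tokens that reach $I$. Let $G_l(y)$ be the mass of $[0,y]$ when mass $K_I$ is spread uniformly over each $I$ of level $l$. Then $G_0(y)=Ky$, and $G_s-G_0$ differs from $D_K$ by at most $1/2$. On an interval $I$ of level $l$,
$$G_{l+1}-G_l=\xi_I\,\mathbf 1\{K_I\text{ odd}\}\,T_I,$$
where $T_I$ is the tent of height $1/2$ on $I$. Since $K_I$ depends only on signs at levels less than $l$, these increments are martingale differences for fixed $y$. Hence $\mathbb E(G_s(y)-G_0(y))^2\le s/4$. ∎

**Theorem 4.2.** *Let $d=2$, $p\in\mathcal P_1$ and $n=2^s$. There is a mixture $\mu$ of at most $3n^2$ horizontal segments with*
$$W(\mu,p)\le\frac{B(\sqrt s+5)}{2n^2}.$$
*Consequently, $M_{1,2}(\varepsilon)\lesssim\varepsilon^{-1}\sqrt{\log(1/\varepsilon)}$.*

The logarithmic factor cannot be removed as long as the segments are parallel, whatever their direction, lengths and weights.

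**Theorem 4.3.** *Let $p(x)=\frac35(1+|x|^2)$ on $[0,1]^2$. Every mixture $\mu$ of $N$ parallel segments satisfies $W(\mu,p)\gtrsim\sqrt{\log N}/N$.*

The proofs are in Sections 7.2 and 7.3.

## 5 Higher dimensions

For general dimension, smoothness and depth, we slice the density by scale. The layer at level $j$ is a nonnegative histogram whose mass decays geometrically in $j$. Fine layers need short segments, but they are light and can be drawn sparsely.

Put $\beta=\min(\alpha,1)$ and
$$J_0=\Big\lceil\frac{\log_2(1/\varepsilon)}{1+\alpha}\Big\rceil,\qquad J=\Big\lceil\frac{\log_2(1/\varepsilon)}{1+\beta}\Big\rceil .$$
We can afford to store a histogram of level $J_0$. The layers beyond $J_0$, which occur only for $\alpha>1$, need additional structure. For a polynomial $P$, let $\|P\|$ be the sum of the absolute values of its coefficients.

**Lemma 5.1.** *Fix an integer $q\ge1$, on which constants may depend. There is a constant $A$ such that every $p\in\mathcal P_\alpha$ admits functions $g_0,\dots,g_J$ with the following properties.*

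1. *Each $g_j$ is constant on cubes of level $j$, and $0\le g_j\lesssim2^{-\beta j}$.*
2. *The sum $\sum_jg_j$ is a probability density, and $W(p,\sum_jg_j)\lesssim\varepsilon$.*
3. *For $j>J_0$, the value of $g_j$ on the level-$j$ cube with corner $x$ is $2^{-j}(A+P(x))$, where $\deg P\le m$ and $\|P\|\le A/q^m$. Given $p$ and $j$, the polynomial $P$ depends only on the binary digits of the coordinates of $x$ in positions $1,\dots,J_0$ and $j$.*

*Proof.* On each cube $Q$ of level $J_0$, take the degree-$m$ Taylor polynomial of $p$ at the corner. Add a constant to obtain a polynomial $P_Q$ with the same integral over $Q$ as $p$. Then $\|P_Q\|\lesssim1$, and the resulting piecewise polynomial $\tilde p$ satisfies $|p-\tilde p|\lesssim2^{-\alpha J_0}$. It is nonnegative: for $\alpha\le1$ it is a histogram of $p$, and for $\alpha>1$ we have $p\ge1/B$.

For $j\ge J_0$, let $p_j$ be the average of $\tilde p$ on cubes of level $j$. Two applications of (1) give
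$$W(p,p_J)\lesssim2^{-(1+\alpha)J_0}+2^{-2J}\lesssim\varepsilon.$$

Let $j>J_0$. Consider a level-$j$ cube in $Q$ with corner $x$, and let $e\in\{0,1\}^d$ list the $j$th digits of $x$. On this cube,
$$p_j-p_{j-1}=\int_{[0,1]^d}\big[P_Q(x+2^{-j}v)-P_Q(x+2^{-j}(2v-e))\big]\,dv.$$
On expanding in powers of $2^{-j}$, the terms of order zero cancel. The difference is thus $2^{-j}P(x)$, where $P$ depends only on $(Q,e,j)$ and $\|P\|\le A_0$ for a constant $A_0$. Set $A=q^mA_0$ and
$$g_j=p_j-p_{j-1}+A2^{-j},\qquad J_0<j\le J.$$
These functions satisfy properties 1 and 3.

For $j\le J_0$, let $\underline p_j$ be the minimum of $p_{J_0}$ on each cube of level $j$. Put
$$g_0=\underline p_0-A\sum_{J_0<j\le J}2^{-j},\qquad g_j=\underline p_j-\underline p_{j-1}\quad(1\le j\le J_0).$$
The term subtracted in $g_0$ is zero if $\alpha\le1$, and at most $1/B$ for small $\varepsilon$ otherwise. As $p_{J_0}$ is a histogram of $p$, it follows that $0\le g_0\le B$. For $1\le j\le J_0$, the function $g_j$ is nonnegative and bounded by the oscillation of $p$ on a cube of level $j-1$, which is $O(2^{-\beta j})$. Finally, $\sum_jg_j=p_J$. ∎

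**Theorem 5.2.** *Let $1\le r\le d/2$ and $L\ge2$, with $L\ge3$ if $r\ge2$. Put $q=r\lfloor L/2\rfloor$. Then*
$$M_{r,L}(\varepsilon)\lesssim\varepsilon^{-d/(\alpha+1)}\log^a(1/\varepsilon)+\varepsilon^{-(d-r)/q}\log^b(1/\varepsilon).$$
*Here $a=0$ if $\alpha\le1$ and $a=1$ otherwise. Moreover, $b=0$ unless $r=\beta(d-r)$, in which case $b=1+2(d-r)/q$.*

The proof, in Section 7.4, splits the binary digits of a sample from $g_j$ into $q$ blocks. Property 3 makes the blocks independent after conditioning on a variable with boundedly many values, so each block can be produced by its own sampler.

Together with Theorem 2.1, this gives the exponent $\max\{d/(\alpha+1),(d-r)/q\}$ throughout the stated range. If the second term is strictly larger and $r\ne\beta(d-r)$, the bounds match up to constants.

For $\alpha\le1$, two noise variables make additional hidden layers unnecessary in every dimension.

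**Theorem 5.3.** *If $\alpha\le1$ and $r\ge2$, then $M_{r,2}(\varepsilon)\lesssim\varepsilon^{-d/(\alpha+1)}$.*

*Proof.* Extra inputs can be ignored, so let $r=2$. By (1), the level-$J$ histogram of $p$ is within $O(\varepsilon)$ of $p$. It is the law of $Z+2^{-J}V$, where $Z$ is a random corner and $V\sim U_d$ is independent of $Z$. Truncating $V_3,\dots,V_d$ after $J$ binary digits moves each point by $O(2^{-2J})=O(\varepsilon)$. The result is a $(2,1)$-mixture with one component and size at most $2^{dJ}+2^{(d-2)J}$. Apply Lemma 3.2 and rescale $\varepsilon$ by a constant. ∎

## 6 Conclusion

The depth at which one-dimensional noise becomes free does not grow with the accuracy. It equals $2\lceil(\alpha+1)(d-1)/d\rceil$, and every smaller depth incurs a polynomial loss whose exponent is given by Theorem 2.2. For $\alpha\le1$, our results give the exponent for every depth and noise dimension.

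Some gaps remain. We do not know whether segments in several directions can remove the factor $\sqrt{\log(1/\varepsilon)}$ in the plane, and we have not determined the other logarithmic factors. For $\alpha>1$ and $r\ge2$, Theorem 5.2 does not cover $L=2$ or $r>d/2$.

## 7 Omitted proofs

### 7.1 Proof of Theorem 2.1

**Part (i).** We combine a standard Wasserstein packing (cf. Niles-Weed & Berthet, 2022) with layerwise sign counting (Bartlett et al., 1998). Huang et al. (2026) use a similar argument, based on a common random sample, for recurrent generators. We need two published facts.

- For $D\ge8$, there are at least $2^{D/8}$ vectors in $\{\pm1\}^D$ with pairwise Hamming distances at least $D/8$ (Tsybakov, 2009, Lemma 2.9).
- Any $K\ge M$ real polynomials of degree at most $L$ in $M$ variables take at most $(8eLK/M)^M$ sign vectors in $\{-,0,+\}^K$ (Goldberg & Jerrum, 1995, Corollary 2.1).

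Fix a smooth $\psi\ne0$ with integral zero and compact support in $(0,1)^d$. For a small constant $c_0$, all the densities
$$p_\sigma(x)=1+c_0n^{-\alpha}\sum_{z\in\{0,\dots,n-1\}^d}\sigma_z\psi(nx-z),\qquad\sigma_z=\pm1,$$
belong to $\mathcal P_\alpha$. The function $n^{-1}\sum_z(\sigma_z-\sigma'_z)\psi(nx-z)$ has bounded Lipschitz constant. Testing against it gives
$$W(p_\sigma,p_{\sigma'})\gtrsim n^{-\alpha-1-d}\,\#\{z:\sigma_z\ne\sigma_z'\}.$$
A suitable $n\asymp\varepsilon^{-1/(\alpha+1)}$ therefore yields targets $p_1,\dots,p_T$ at pairwise distances greater than $8\varepsilon$, with $\log T\gtrsim\varepsilon^{-d/(\alpha+1)}$.

Let $\Phi_\tau$ approximate $p_\tau$ within $\varepsilon$, with depth at most $L$ and connectivity at most $M$. We may assume $1\le M\le\varepsilon^{-d}$. Let $\Pi$ clip each coordinate to $[0,1]$ and round it down to a multiple of $1/G$, where $G=\lceil\sqrt d/\varepsilon\rceil$. Then $W((\Pi\circ\Phi_\tau)\#U_r,p_\tau)\le2\varepsilon$.

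Draw $S=\lceil d(G+1)^d\varepsilon^{-2}\rceil$ independent inputs $u_1,\dots,u_S$. By Cauchy–Schwarz, the empirical law of the points $\Pi\Phi_\tau(u_i)$ has expected total variation distance at most $\sqrt{(G+1)^d/S}$ from their true law. Its expected Wasserstein distance from that law is thus at most $\varepsilon$. By Markov's inequality and averaging over $\tau$, some sample makes the empirical law $4\varepsilon$-close to $p_\tau$ for at least $T/2$ indices. For these indices, the arrays $(\Pi\Phi_\tau(u_i))_{i\le S}$ are distinct.

We count the possible arrays for this sample. After deleting hidden neurons without nonzero outgoing weights, each hidden layer has at most $M$ neurons. There are $\exp(O(M\log(L/\varepsilon)))$ choices for the depth and the positions of the nonzero entries. Fix one.

Once all preactivation signs before layer $l$ are fixed on the sample, the preactivations in layer $l$ are polynomials of degree at most $l$ in the parameters. The array is determined by the signs of the output coordinates minus the grid values. Each layer involves a number of polynomials that is polynomial in $1/\varepsilon$. Applying the sign bound layer by layer gives
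$$\log(T/2)\le CML\log(L/\varepsilon),$$
with $C$ independent of $L$. This proves (i).

**Part (ii).** We follow the volume argument of Bailey & Telgarsky (2018), with a count of affine pieces in terms of connectivity. For $r=1$, the count is due to Gribonval et al. (2022). Counting regions through their vertices is also used by Hanin & Rolnick (2019).

**Lemma 7.1.** *Fix the matrices of a depth-$L$ network in $\mathcal N_{r,d}$, with at most $M\ge1$ nonzero entries in total. For almost all biases, $[0,1]^r$ splits into $O(M^{r\lfloor L/2\rfloor})$ sets on each of which the network is affine.*

*Proof.* Delete hidden neurons without nonzero outgoing weights, so that at most $M$ remain. For a hidden neuron $v$, let $z_v$ be its preactivation. Let $D(v)$ be the set of other hidden neurons from which $v$ can be reached along nonzero weights. Let $\omega(v)$ count the paths of hidden neurons ending at $v$, including the trivial path. Then $\omega(w)<\omega(v)$ for $w\in D(v)$, and
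$$\sum_{w\in D(v)}\omega(w)\le L\,\omega(v),\qquad \Omega:=1+\sum_v\omega(v)\lesssim M^{\lfloor L/2\rfloor}.\tag{3}$$
The first bound holds because every path ending in $D(v)$ is an initial part of a path ending at $v$. For the second, a path with $l\le L-1$ neurons is determined by its odd-numbered edges and, if $l$ is odd, its last neuron. This leaves at most $M^{\lceil l/2\rceil}$ choices.

Treat the $2r$ functions $x_i$ and $1-x_i$ as the preactivations of a set $F$ of extra neurons. For almost all biases, at most $r$ preactivations vanish at any one point. Indeed, suppose that $f$ given members of $F$ and $r+1-f$ given hidden neurons vanish at $x$. Then $x$ lies in a fixed affine space of dimension $r-f$. With the other biases fixed, the biases of these hidden neurons are, layer by layer, Lipschitz functions of $x$. They therefore lie in a null subset of $\mathbb R^{r+1-f}$, and Fubini's theorem gives the assertion. Fix biases with this property.

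Call a set $K$ of neurons *closed* if it contains $F$ and contains $D(v)$ for each hidden $v\in K$. A *$K$-cell* is a nonempty set consisting of all points of $[0,1]^r$ with a given sign vector in $\{-,0,+\}^K$. A *$K$-vertex* is a cell with one point. We need two observations.

(a) *Each cell can be assigned a vertex at which all its zero preactivations vanish, with at most $3^r$ cells per vertex.* Freeze the ReLUs according to the cell's sign vector $\sigma$, obtaining affine functions $\ell_v$. By induction over layers, all $z_v(x)$, $v\in K$, have sign $\sigma_v$ or $0$ if and only if all $\ell_v(x)$ do, and then $z_v(x)=\ell_v(x)$. These points form a compact polytope, and the cell is a convex subset of it. An extreme point of the polytope is determined by the $\ell_v$ that vanish there, so it is a vertex. Its sign vector agrees with $\sigma$ outside its at most $r$ zeros.

(b) *A $K$-vertex $x$ is a $K'$-vertex whenever $K'\subset K$ is closed and contains all neurons of $K$ that vanish at $x$.* Its $K'$-cell is convex and, by continuity, coincides with $\{x\}$ near $x$.

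For a set $V$ of at most $r$ hidden neurons, let $\overline V$ be the smallest closed set containing it. Let $a(V)$ count the $\overline V$-cells on which all members of $V$ vanish. We claim that
$$a(V)\lesssim t^{\,r-|V|}\prod_{w\in V}\omega(w)\tag{4}$$
whenever $t\ge1$ and $t\ge\omega(w)$ for all $w\in V$. For the empty set, $a(V)=3^r$.

Otherwise, choose $v\in V$ maximizing $\omega$. It suffices to treat $t=\omega(v)$. Put $V'=V\setminus\{v\}$. By maximality, $K=\overline V\setminus\{v\}=\overline{V'}\cup D(v)$ is closed. The cells counted by $a(V)$ lie in distinct $K$-cells on which $V'$ vanishes. By (a), their number is at most $3^r$ times the number of $K$-vertices at which $V'$ vanishes.

At such a vertex, let $E$ be the set of vanishing neurons in $D(v)\setminus V'$. By (b), the vertex is counted by $a(V'\cup E)$. Induction and (3) give
$$a(V)\le3^r\sum_{\substack{E\subset D(v)\setminus V'\\|E|\le r-|V'|}}a(V'\cup E)\lesssim\prod_{w\in V'}\omega(w)\sum_{i=0}^{r-|V'|}t^{\,r-|V'|-i}(Lt)^i,$$
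which is (4). The induction is on $\sum_{w\in V}(r+1)^{\operatorname{layer}(w)}$. This integer decreases when $v$ is replaced by $E$, and it is bounded in terms of $r$ and $L$. The constants therefore stay bounded.

Finally, let $K$ contain all neurons. By (b), each $K$-vertex is counted by $a(V)$, where $V$ is its set of vanishing hidden neurons. Summing (4) with $t=\Omega$ and using (a) gives $O(\Omega^r)$ cells. The network is affine on each. ∎

For biases as in the lemma, $\Phi([0,1]^r)$ lies in $Q\lesssim M^{r\lfloor L/2\rfloor}$ affine subspaces of dimension $r$. The $\delta$-neighborhood of each meets $[0,1]^d$ in volume $O(\delta^{d-r})$. With $\delta=cQ^{-1/(d-r)}$ and $c$ small, half of the cube lies outside all these neighborhoods. Hence
$$W(\Phi\#U_r,U_d)\ge\delta/2\gtrsim M^{-r\lfloor L/2\rfloor/(d-r)}.$$
By continuity this holds for all biases, and smaller depths give a bound at least as strong. Since $U_d\in\mathcal P_\alpha$, part (ii) follows. ∎

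### 7.2 Proof of Theorem 4.2

Divide the square into tiles $Q$ of side $1/n$. Let $a_Q\in[0,n]$ be the mean of $np/B$ on $Q$. Define an integer-valued function $K$ to be $\lfloor a_Q\rfloor$ on a left part of $Q$ and $\lceil a_Q\rceil$ on the rest. Place the vertical cut so that $K$ has mean $a_Q$ on $Q$.

The density $\tilde p=BK/n$ has the same tile masses as $p$, and $|p-\tilde p|\le(1+\sqrt2)B/n$. By (1),
$$W(p,\tilde p)\le2B/n^2.$$

Consider one row of tiles, with lower edge at height $y_0$. In this row, $K=K(x)$. Neighboring values $a_Q$ differ by at most $1$. Thus $K$ jumps by at most $1$ inside a tile and by at most $2$ between tiles. Extended by zero outside $[0,1]$, it has total variation at most $5n$. This variation equals the total number of endpoints of the sets
$$S_i=\{x:K(x)\ge i\},\qquad i=1,\dots,n.$$
Together, these sets therefore consist of at most $5n/2$ intervals.

With $\pi$ from Lemma 4.1, place $S_i$ at height $y_0+(\pi(i)-\frac12)/n^2$ and give it mass $B/n^2$ per unit length. Doing this in every row defines a measure $\mu$ on at most $3n^2$ horizontal segments.

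Within a row, both $\mu$ and $\tilde p$ have $x$-marginal density $BK(x)/n^2$. In particular, $\mu$ is a probability measure, and we may transport mass vertically. On a line, $W$ is the $L_1$ distance between distribution functions. The cost in one row is hence
$$\frac B{n^3}\int_0^1\!\int_0^1|D_{K(x)}(y)|\,dy\,dx.$$
Summing over the $n$ rows gives $\mathbb E\,W(\mu,\tilde p)\le B(\sqrt s+1)/(2n^2)$. Some $\pi$ satisfies this bound, and the triangle inequality proves the first assertion.

For the second, take the least $s$ that makes the error bound at most $\varepsilon/2$. Then $n^2\lesssim\varepsilon^{-1}\sqrt{\log(1/\varepsilon)}$, and Lemma 3.1 applies. ∎

### 7.3 Proof of Theorem 4.3

We adapt the empty rectangles of Roth (1954) and the product of Halász (1981) to obtain a Lipschitz test function. Segments may be repeated, so we can assume that $N$ is large.

The derivative of $p$ in the direction $\theta$ of the segments is $\frac65\,x\cdot\theta$. It is bounded away from zero on a disc of radius $1/8$ about one of the points $(\frac12,\frac12)\pm\theta/4$. After a similarity of fixed ratio, we may thus use coordinates $(x,y)$ in which the segments are horizontal and $\partial_xp\asymp1$ on $[-1,2]^2$.

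Choose $n$ with $8N\le2^n<16N$, and put $H=\lfloor n/2\rfloor$ and $\delta=2^{-H}$. For a half-open dyadic rectangle $R\subset[0,1]^2$, let $h_R$ equal $+1$ on its lower right and upper left quarters, $-1$ on the other two, and zero elsewhere. Define
$$Th(x,y)=\frac1\delta\int_{x-\delta}^x\int_{-\infty}^yh(u,v)\,dv\,du.$$

Call $R$ *empty* if $R+[0,\delta]\times\{0\}$ contains no endpoint of a segment. The function $Th_R$ vanishes outside this enlarged rectangle and has integral zero on every horizontal line. If $R$ is empty, each segment crosses the enlarged rectangle completely or misses it, so $\int Th_R\,d\mu=0$. Since $\partial_xp\asymp1$, we obtain
$$\int Th_R\,d(p-\mu)\asymp|R|^2\qquad\text{for empty }R.\tag{5}$$

For $1\le j\le H$, let $f_j$ be the sum of $h_R$ over the empty rectangles of width $2^{-j}$ and height $2^{j-n}$. An endpoint spoils at most two of the $2^n$ rectangles of this shape, so at least half are empty. With $\tau=H^{-1/2}$, set
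$$\Psi=\operatorname{Im}\prod_{j=1}^H(1+\mathrm i\tau f_j).$$
Then $|\Psi|\le(1+\tau^2)^{H/2}\le2$.

For $j_1<\dots<j_t$, the product $f_{j_1}\cdots f_{j_t}$ is a sum of terms $\pm h_R$ over disjoint empty rectangles of width $2^{-j_t}$ and height $2^{j_1-n}$. Hence $\Psi$ has mean zero on each vertical dyadic interval of length $2^{H-n}$. It follows that
$$|\partial_yT\Psi|\le2,\qquad|\partial_xT\Psi|\le4\cdot2^{H-n}/\delta\le4.$$

By (5), the linear terms of $\Psi$ contribute at least $c\tau H2^{-n}$ to $\int T\Psi\,d(p-\mu)$. A term with $t\ge2$ factors and $j_t-j_1=g$ contributes $O(\tau^t2^{-n-g})$. Summing over the intermediate indices bounds the total of these terms, for $\tau\le1/2$, by a constant times
$$2^{-n}H\tau^2\sum_{g\ge1}(1+\tau)^{g-1}2^{-g}\lesssim2^{-n}.$$
Thus $W(\mu,p)\gtrsim(\sqrt H-C)2^{-n}\gtrsim\sqrt{\log N}/N$. ∎

### 7.4 Proof of Theorem 5.2

Put $k=\lfloor L/2\rfloor$, so that $q=rk$, and take the layers of Lemma 5.1. Discard those that vanish identically. Define
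$$w_j=(1+\min(j,J-j))^2,\qquad s_j=\lceil(1+\beta)J-\beta j+\log_2w_j\rceil\ge j.$$

**Truncation.** The normalized layer $g_j$ is the law of $Z+2^{-j}V$, where $Z$ is a random corner of level $j$ and $V\sim U_d$ is independent of $Z$. Truncate the last $d-r$ coordinates of this vector after $s_j$ binary digits. Since $g_j$ has mass $O(2^{-\beta j})$, the total transport cost is at most a constant times
$$\sum_j2^{-\beta j-s_j}\le2^{-(1+\beta)J}\sum_jw_j^{-1}\lesssim\varepsilon.$$

The truncated vector is the sum of $2^{-j}\sum_{i\le r}V_ie_i$ and an independent discrete vector with
$$n_j=rj+(d-r)s_j$$
binary digits. The probability of a digit configuration is proportional to $g_j(x)$, where $x$ is the corner formed by its digits in positions up to $j$.

**Independent blocks.** Split the $n_j$ digits into $q$ blocks, some possibly empty. Put into the first block all digits in positions $1,\dots,\min(j,J_0)$ and $j$. Distribute the others so that no block has more than
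$$\max\{d(\min(j,J_0)+1),\ \lceil n_j/q\rceil\}$$
digits. We claim that the law of the digits is a mixture of $O(1)$ laws under which the blocks are independent.

For $j\le J_0$, the probability depends only on the first block, so the blocks are already independent.

For $j>J_0$, write $x=x^{(1)}+\dots+x^{(q)}$, where $x^{(l)}\in[0,1]^d$ is the contribution of block $l$ to the corner. Expand the polynomial from Lemma 5.1 as
$$P(x)=\sum_\kappa c_\kappa\prod_{l=1}^qy_{\kappa,l}.$$
Here $\kappa$ runs over the monomials of degree at most $m$ in $qd$ variables, and $y_{\kappa,l}\in[0,1]$ is a monomial in $x^{(l)}$. The coefficients $c_\kappa$ depend only on the first block, and $\sum_\kappa|c_\kappa|\le q^m\|P\|\le A$. With $c^\pm=\max(\pm c,0)$, telescoping gives
$$A+P(x)=\Big(A-\sum_\kappa c_\kappa^-\Big)+\sum_\kappa c_\kappa^+\prod_ly_{\kappa,l}+\sum_\kappa\sum_{l=1}^qc_\kappa^-(1-y_{\kappa,l})\prod_{l'<l}y_{\kappa,l'}.$$
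Each of these $O(1)$ terms is a product of nonnegative functions of single blocks. Normalizing the nonzero terms proves the claim.

**Connectivity.** The discrete vector is the sum of the contributions of its $q=rk$ blocks, each lying in $[0,1]^d$. The truncated layers therefore form an $(r,k)$-mixture of size
$$N\lesssim\sum_{j=0}^J2^{d\min(j,J_0)}+\sum_{j=0}^J2^{n_j/q}.$$
The first sum is at most a constant times
$$(1+J-J_0)2^{dJ_0}\lesssim\varepsilon^{-d/(\alpha+1)}\log^a(1/\varepsilon).$$

For the second, put $\theta=r-\beta(d-r)$. Then
$$2^{n_j}\lesssim2^{(1+\beta)(d-r)J}\,2^{\theta j}\,w_j^{d-r},\qquad2^{(1+\beta)J}\asymp\varepsilon^{-1}.$$

- If $\theta<0$, use $w_j\le(1+j)^2$. The sum is $O(\varepsilon^{-(d-r)/q})$.
- If $\theta=0$, the sum is $O(\varepsilon^{-(d-r)/q}J^{1+2(d-r)/q})$.
- If $\theta>0$, use $w_j\le(1+J-j)^2$ and $(1+\beta)(d-r)+\theta=d$. The sum is $O(2^{dJ/q})$. Since $r\le d/2$, this case forces $\beta=\alpha<1$, so the sum is $O(\varepsilon^{-d/(\alpha+1)})$.

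Lemma 3.2 now gives a network of depth at most $L$, connectivity $O(N)$ and error $O(\varepsilon)$. Rescaling $\varepsilon$ by a constant completes the proof. ∎
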